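\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{geometry}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vs}{{\bm \sigma}}
\newcommand{\vn}{{\bm \nu}}
\newcommand{\vxi}{{\bm \xi}}
\newcommand{\one}{{\bm 1}}
\newcommand{\mA}{{\bm A}}
\newcommand{\mB}{{\bm B}}
\newcommand{\mG}{{\bm G}}
\newcommand{\mI}{{\bm I}}
\newcommand{\mW}{{\bm W}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{The Continuous Relaxation of Sparse PCA\\ Has Complexity $2^{\Theta(n-k)}$ under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

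\begin{document}

\maketitle
\begin{abstract}
Sparse Principal Component Analysis (SPCA) with $n$ variables and sparsity $k$ is commonly relaxed to the maximization of a quadratic form under $L_1$ and $L_2$ norm constraints. We determine the complexity of this relaxation throughout the range $1<k<n$. A deterministic algorithm solves it globally, to any number of digits, in time $2^{O(n-k)}$ times a polynomial, and this exponent is optimal under the Exponential Time Hypothesis (ETH). The threshold for polynomial solvability is therefore $n-k=\Theta(\log n)$. The problem is strongly NP-hard for every fixed $k>1$. Thus the relaxation is harder than SPCA for fixed $k$, and we show that it is easier for $k$ near $n$. The algorithm also solves the trust region subproblem of radius $r$ over the unit box in time $2^{O(r^2)}$ times a polynomial.
\end{abstract}

\section{Introduction}
\label{sec:intro}

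Consider, for a symmetric matrix $\mA\in\mathbb{R}^{n\times n}$ and a radius $R>0$, the nonconvex program
\begin{equation}
(L_1\text{-}L_2\text{-QM})\ \max_{\vx\in\mathbb{R}^n}\vx^\top\mA\vx\quad\text{s.t.}\quad\|\vx\|_1\le1,\;\;\|\vx\|_2=R.
\end{equation}
Jolliffe et al.\ \cite{JTU} introduced it as a way of computing principal components with few nonzero loadings. Put
\[
k=1/R^2,\qquad d=n-k.
\]
When $k$ is an integer, the program is a rescaled relaxation of
\begin{equation}
(\text{SPCA})\ \max_{\vx\in\mathbb{R}^n}\vx^\top\mA\vx\quad\text{s.t.}\quad\|\vx\|_0\le k,\;\;\|\vx\|_2=1.
\end{equation}
The problem (SPCA) is NP-hard \cite{MI}, but it reduces to $\binom nk$ eigenvalue computations. We also treat the variant
\begin{equation}
(L_1\text{-}L_2\text{-QM-Ineq})\ \max_{\vx\in\mathbb{R}^n}\vx^\top\mA\vx\quad\text{s.t.}\quad\|\vx\|_1\le1,\;\;\|\vx\|_2\le R.
\end{equation}

Li and Xia \cite{LX} proved that both continuous problems are NP-hard, and that ($L_1$-$L_2$-QM) is easy unless $1<k<n$. Their reduction sets $k$ equal to the size of the clique being sought. It therefore gives no NP-hardness for a fixed radius, and it does not locate the transition from easy to hard.

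Other earlier work concerns approximation. For positive semidefinite $\mA$, Dey et al.\ \cite{DMMW,DMW} showed that the relaxation is within a constant factor of (SPCA). It thus inherits the inapproximability that Chan et al.\ \cite{CPR} derived from the Small-Set Expansion Hypothesis, for $k$ growing with $n$. For $R\ge1$, the inequality variant is quadratic maximization over the $L_1$ ball, which is NP-hard by Hsia \cite{Hsia}. Bhattiprolu \cite{Bh} recently ruled out factor $2^{\log^{1-\epsilon}n}$ approximation of that problem unless NP has randomized quasi-polynomial algorithms. By scaling, his result extends to the inequality variant with fixed $R$ and indefinite $\mA$.

On the algorithmic side, the closest work is that of Hsia and Sheu \cite{HS} and of Bienstock and Michalka \cite{BM}. They minimize a quadratic function over the intersection of a ball and a polyhedron by enumerating the faces that meet the ball. In our setting more than $2^n$ faces meet the ball, however small $d$ is. Even after the solution has been localized near one orthant, $n^{\Theta(d)}$ faces remain for a fixed $d\ge1$.

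For which sparsity levels does passing to the relaxation make the computation easier? We answer this by proving matching upper and lower bounds. Both continuous problems can be solved in time $2^{O(d)}$ times a polynomial (Theorem \ref{thm:alg}). For every $1<k<n$, both contain the clique problem on $\lfloor d\rfloor$ vertices (Theorem \ref{thm:hard}). Assuming ETH, the comparison with (SPCA) is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Sparsity & (SPCA) & Continuous relaxation\\
\hline
fixed $k>1$ & polynomial & strongly NP-hard, time $2^{\Theta(n)}$\\
$k=n-\lceil\log_2n\rceil$ & not polynomial & polynomial\\
\hline
\end{tabular}
\end{center}

Most of the work lies in the upper bound. We show that the sign pattern of a solution can be reconstructed from $O(d)$ bits, although naming even one coordinate takes $\log n$ bits. As a consequence, the box-constrained trust region subproblem is fixed-parameter tractable in the radius (Corollary \ref{cor:box}).

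\section{Main results}
\label{sec:main}

Bold letters denote vectors and matrices, $\one$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or spectral norm. For an index set $T$, we write $\vx_T$ for the subvector and $\mA_T$ for the principal submatrix. The eigenvalues of $\mA$ are $\gamma_1\ge\dots\ge\gamma_n$, and $\rho(\vx)=\vx^\top\mA\vx/\|\vx\|^2$. The \emph{pattern} of $\vx$ is its sign vector in $\{-1,0,1\}^n$. We call $\vx\ne\bm 0$ \emph{admissible} if $\|\vx\|_1^2\le k\|\vx\|^2$, and \emph{normalized} if $\|\vx\|_1=\|\vx\|^2$. The optimal value of ($L_1$-$L_2$-QM) is $R^2$ times the maximum of $\rho$ over the admissible vectors.

We assume that $\mA$ and $k$ are rational and that $1<k<n$. Optimal values may be irrational, so to \emph{solve} a problem means to return a feasible point whose value is within a given rational $\epsilon>0$ of the optimum. Let $L$ be the total bit length of the input. The accuracy thus enters only through $\log(1/\epsilon)$. Coordinates may be real algebraic numbers. We use the standard facts that computations with a bounded number of such numbers take polynomial time, and that distinct eigenvalues of a rational matrix differ by at least $2^{-\poly(L)}$ \cite{BPR}.

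ETH asserts that 3-SAT with $m$ variables needs time $2^{\Omega(m)}$. It rules out time $2^{o(m)}$ for the clique problem on $m$ vertices \cite{IPZ}. Our lower bound rests on the following classical identity.

\begin{lemma}[Motzkin--Straus \cite{MS}]
\label{lem:MS}
Let $H$ be a graph with clique number $\omega(H)$, and let $\bm C$ be the adjacency matrix of its complement. The minimum of $\vy^\top(\mI+\bm C)\vy$ over $\vy\ge\bm 0$ with $\one^\top\vy=1$ equals $1/\omega(H)$.
\end{lemma}

The upper bound needs four lemmas. The first reduces the problem to finding a pattern.

Call an integer symmetric matrix $\mA$ \emph{generic} if, for every nonzero pattern $\vs$ with support $T$, the vectors $\mA_T^j\vs_T$, $0\le j<|T|$, are linearly independent. Then $\mA_T$ has simple eigenvalues, and none of its eigenvectors is orthogonal to $\vs_T$. Its rational eigenvalues are integers. Changing the signs of coordinates preserves genericity.

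Let $\bm c_{\vs}(\mu)$ be the vector that equals $\operatorname{adj}(\mA_T-\mu\mI)\vs_T$ on $T$ and vanishes elsewhere. Suppose that $\vx$ has pattern $\vs$ and satisfies
\begin{equation}
\label{eq:kkt}
(\mA-\mu\mI)\vx=(v-\mu)\vxi,\qquad\vxi\in\partial\|\vx\|_1,\qquad\mu<v.
\end{equation}
Then $\vs_T$ lies in the range of $\mA_T-\mu\mI$. By genericity this matrix is invertible, so $\vx$ is a multiple of $\bm c_{\vs}(\mu)$.

For $v\in\mathbb{Z}+\frac12$, the polynomial $\bm c_{\vs}(\mu)^\top(\mA-v\mI)\bm c_{\vs}(\mu)$ in $\mu$ is nonzero. Indeed, if $\mu$ is an eigenvalue of $\mA_T$, then $\bm c_{\vs}(\mu)_T$ is a nonzero eigenvector and $\mu\ne v$. The \emph{candidates} for $(\vs,v)$ are the vectors $\bm c_{\vs}(\mu)$ in which $\mu$ is zero or a real root of this polynomial. They can be computed in polynomial time.

\begin{lemma}
\label{lem:kkt}
Let $\mA$ be generic and $v\in\mathbb{Z}+\frac12$. Let $\vx$ be a normalized minimizer of $\|\vx\|_1/\|\vx\|$ subject to $\rho(\vx)\ge v$, with pattern $\vs$ and support $T$. Then $\vx$ is a multiple of a candidate for $(\vs,v)$. If $|T|\ge2$, then \eqref{eq:kkt} holds with a $\mu$ for which $\mA-\mu\mI$ has at most $n-|T|+2$ positive eigenvalues.
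\end{lemma}

\begin{proof}
If $|T|=1$, then $\vx=\bm c_{\vs}(0)$. Let $|T|\ge2$. The point $\vx$ minimizes the $L_1$ norm on its sphere subject to $\vx^\top(\mA-v\mI)\vx\ge0$. A linear function has no local minimum of positive value on a sphere of $\mathbb{R}^T$ centered at the origin, so this constraint is active. The vectors $\vx_T$ and $(\mA_T-v\mI)\vx_T$ are then orthogonal and nonzero. Hence the active constraints have independent gradients in every closed orthant containing $\vx$.

The multipliers of the two quadratic constraints are determined by the coordinates in $T$, so they are the same in all these orthants. The KKT conditions therefore give
\[
\vxi:=\alpha\vx+\eta(\mA-v\mI)\vx\in\partial\|\vx\|_1,\qquad\eta\ge0.
\]
Taking the inner product with $\vx$ shows that $\alpha=1$. If $\eta=0$, then $\vx=\vs$. A short step along $(\mA_T-v\mI)\vx_T$ would then keep the $L_1$ norm and increase both $\rho$ and the $L_2$ norm, a contradiction.

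So $\eta>0$, and \eqref{eq:kkt} holds with $\mu=v-1/\eta$. Since $\rho(\vx)=v$, the vector $\vx$ is a multiple of a candidate. Finally, the Hessian of the Lagrangian is $-\eta(\mA-\mu\mI)$. It is positive semidefinite on the tangent space in $\mathbb{R}^T$, which has dimension $|T|-2$.
\end{proof}

The next lemma places all good solutions near one vertex of the cube.

\begin{lemma}
\label{lem:local}
Let $\mA$ be generic and $k\ge32d$. Let $\vu_1,\vu_2$ be unit eigenvectors for $\gamma_1,\gamma_2$. Suppose that $\vu_1\ge\bm0$ and that $\vu_1$ is not admissible. Define $\phi\in(0,\pi/4]$ by $\sin\phi=4\sqrt{d/k}$, and put $v_0=\gamma_1\cos^2\phi+\gamma_2\sin^2\phi$. Then:
\begin{enumerate}
\item[(a)] one of the vectors $\vu_1\cos\phi\pm\vu_2\sin\phi$, both of which have $\rho=v_0$, is admissible;
\item[(b)] every normalized $\vx$ with $\rho(\vx)\ge v_0$ and $\vu_1^\top\vx\ge0$ satisfies $\|\vx-\one\|^2\le52d$.
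\end{enumerate}
\end{lemma}

\begin{proof}
If $\|\vw\|^2=k$ and $\vw$ is not admissible, then $\|\vw\|_1>k$. A nearest $\bm s\in\{\pm1\}^n$ then satisfies
\begin{equation}
\label{eq:cap}
\|\vw-\bm s\|^2=k+n-2\|\vw\|_1<d.
\end{equation}

(a) Put $\vw_0=\sqrt k\,\vu_1$ and $\vw_\pm=\sqrt k(\vu_1\cos\phi\pm\vu_2\sin\phi)$. Suppose that neither $\vw_+$ nor $\vw_-$ is admissible, and let $\bm s_\pm$ be their nearest vertices. From $\vw_++\vw_-=2\vw_0\cos\phi$ and \eqref{eq:cap} we get $\|\bm s_++\bm s_--2\cos\phi\,\one\|<4\sqrt d$. Keeping only the coordinates where $\bm s_+$ and $\bm s_-$ differ gives $\|\bm s_+-\bm s_-\|\cos\phi<4\sqrt d$. Thus
\[
8\sqrt d=\|\vw_+-\vw_-\|<(2+4\sqrt2)\sqrt d,
\]
which is false.

(b) Since $\gamma_1>\gamma_2$, the angle between $\vx$ and $\vu_1$ is at most $\phi$. By \eqref{eq:cap}, the angle between $\vu_1$ and $\one$ is at most $\arcsin\sqrt{d/n}$. So the angle $\alpha$ between $\vx$ and $\one$ is acute, and $\sin\alpha\le5\sqrt{d/k}$. Moreover, $\|\vx\|=\|\vx\|_1/\|\vx\|$ lies between $\sqrt n\cos\alpha$ and $\sqrt n$. Therefore
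\[
\|\vx-\one\|^2\le n(1-\cos\alpha)^2+n\sin^2\alpha\le2n\sin^2\alpha\le50dn/k\le52d.\qedhere
\]
\end{proof}

We also need to name sets of coordinates at a cost independent of $n$. For a matrix $\mW$ and an integer $c\ge1$, define
\[
\mathcal F(\mW,c)=\{J:\text{ some $\vw$ with $\|\vw\|^2\le c$ has $(\mW\vw)_i\ge1$ for all $i\in J$}\}.
\]
We count this family by a Gaussian shift, as in the usual proof of the dual Sudakov inequality \cite[Section 3.3]{LT}.

\begin{lemma}
\label{lem:count}
Suppose that $\|\mW\|\le1$ and $\|\mW\|_F^2\le m$, and that the entries of $\mW$ can be approximated in polynomial time. Then a family containing $\mathcal F(\mW,c)$, with $(2+m/c)^{O(c)}$ members, can be listed deterministically in polynomial time per member.
\end{lemma}

\begin{proof}
Let $\bm g$ be a standard Gaussian vector and $Y=\{i:(\mW\bm g)_i\ge1/2\}$. Let $J\in\mathcal F(\mW,c)$ have witness $\vw$. Then $|J|\le\|\mW\vw\|^2\le c$. Let $K$ be the symmetric set defined by $|(\mW\bm g)_i|\le1/2$ for $i\in J$. By \v{S}id\'ak's inequality \cite{Si}, an intersection of symmetric slabs has Gaussian measure at least the product of their measures. Hence
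\[
\Pr[J\subseteq Y]\ge\Pr[\bm g\in\vw+K]\ge e^{-\|\vw\|^2/2}\Pr[\bm g\in K]\ge e^{-c/2}(0.38)^c\ge5^{-c}.
\]
Put $t=c/(16(c+m))$. The number of subsets of $Y$ of size at most $c$ is at most $t^{-c}(1+t)^{|Y|}$, and $|Y|\le4\|\mW\bm g\|^2$. Since $8t\le1/2$,
\[
\mathbb{E}\,e^{4t\|\mW\bm g\|^2}=\det(\mI-8t\mW^\top\mW)^{-1/2}\le e^{8tm}\le e^{c/2}.
\]
Summing over $J$ gives $|\mathcal F(\mW,c)|\le(132(1+m/c))^c$.

Now compute a rational $\mW'$ with $\|\mW'-\mW/2\|_F\le1/(4\sqrt c)$. Then $\|\mW'\|\le1$ and $\|\mW'\|_F^2\le m+1$. The witness $4\vw$ shows that $\mathcal F(\mW,c)\subseteq\mathcal F(\mW',16c)$. The latter family is closed under taking subsets, and membership is decided by a convex quadratic program. It can therefore be listed by adding one element at a time.
\end{proof}

The following lemma is the core of the algorithm.

\begin{lemma}
\label{lem:signs}
Let $\mA$ be generic, $v$ rational, and $D$ an integer with $1\le D<n$. In time $2^{O(D)}\poly(L)$ one can compute a list that contains the pattern of every $\vx$ satisfying \eqref{eq:kkt} with
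\[
\mu\ge\gamma_D\qquad\text{and}\qquad\|\vx-\one\|^2\le D.
\]
\end{lemma}

\begin{proof}
Fix such an $\vx$. We describe a deterministic decoder that recovers its pattern from a suitable advice string of $O(D)$ bits, in time $2^{O(D)}\poly(L)$. Running the decoder on all strings, with this time limit, produces the list.

\textbf{Guessing the multiplier.}
Let $\beta$ be the power of two with $2\beta\le\mu-\gamma_{D+1}<4\beta$. Since $\gamma_D\le\mu<v$ and $\gamma_D-\gamma_{D+1}\ge2^{-\poly(L)}$, there are $\poly(L)$ possibilities for $\beta$. For each of them, a grid of $O(n)$ non-integer rationals contains a $\tilde\mu$ with $0\le\mu-\tilde\mu\le\beta/(400n)$. We try all these pairs, so assume that $\beta$ and $\tilde\mu$ are known.

Put $\bm M=\mA-\tilde\mu\mI$, $\lambda=v-\tilde\mu>0$ and $\bm e=(\mu-\tilde\mu)(\vxi-\vx)$. As $\|\vxi-\vx\|\le3\sqrt n$,
\begin{equation}
\label{eq:approx}
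\bm M\vx=\lambda\vxi-\bm e,\qquad\|\bm e\|\le\frac{\beta}{128\sqrt n}.
\end{equation}
Every principal submatrix of $\bm M$ is invertible and has simple eigenvalues. By interlacing, at most $D$ of these eigenvalues exceed $-\beta$.

\textbf{The state.}
The decoder keeps an estimate $\vy$ of $\vx$, initially $\one$. The \emph{error} $\|\vy-\vx\|^2$ starts at most $D$ and will never increase. The decoder also keeps a set $S$, initially empty, of coordinates whose signs it knows. Only coordinates with $x_i<3/4$ will enter $S$, so $|S|\le16D$.

Let $\vs$ agree with the pattern of $\vx$ on $S$ and equal $1$ elsewhere. Its support $T$ contains that of $\vx$. Put
\[
\mB=\bm M_T,\qquad\vz=(\vy-\vx)_T,\qquad\bm r=\mB\vy_T-\lambda\vs_T,\qquad\vn=\lambda(\vs-\vxi)_T,\qquad s=\|\vn\|_1.
\]
The decoder knows $\mB$ and $\bm r$, and \eqref{eq:approx} gives
\begin{equation}
\label{eq:state}
\mB\vz=\bm r+\vn+\bm e_T.
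\end{equation}
We have $\vn\ge\bm0$, and $\nu_i>0$ only if $i\notin S$ and $x_i\le0$. Adding a set $J$ to $S$ decreases $s$ by exactly $\sum_{i\in J}\nu_i$.

Let $b_1>b_2>\cdots$ be the eigenvalues of $\mB$. Let $\bm p_1,\bm p_2,\dots$ be unit eigenvectors, each with a positive first nonzero entry. A hat denotes coordinates in this basis, as in $\hat z_a=\bm p_a^\top\vz$. Write $b_a^+=\max\{b_a,0\}$, with $b_a^+=0$ for $a>|T|$. Define
\[
q=\min\Bigl\{j\ge0:\sum_{a>j}b_a^+\le\frac s8\Bigr\},\qquad
\mG=\sum_{a\le q}\frac{\bm p_a\bm p_a^\top}{b_a},\qquad
\Phi=\frac{s}{b_q},\qquad\Psi=\sqrt{s\tr\mG},
\]
where $\Phi=0$ if $q=0$. Note that $q\le D$ and that $b_a>0$ for $a\le q$. These quantities do not depend on $\vy$.

While $s>\beta/8$, the advice names the first applicable move among the four below. It also supplies $q$ once for each new value of $S$.

\textbf{Move 1: some $i\notin S$ has $y_i<1/2$.}
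Take the least such $i$. If $x_i<3/4$, the advice gives its sign and $i$ joins $S$. Otherwise $y_i$ is increased by $1/4$, and the error drops by at least $1/16$. This takes $O(1)$ bits.

\textbf{Move 2: for some $m\ge1$, the sum $E=\sum_{a=q+1}^{q+m}\hat z_a^2$ exceeds $m$.}
The advice gives $m$ and the nearest integers $n_a$ to these $\hat z_a$, in unary. This takes $O(E)$ bits. The decoder subtracts $\sum_an_a\bm p_a$ from $\vy_T$, and the error drops by at least $E-m/4\ge3E/4$.

\textbf{Move 3: $\vn^\top\mG\vn<s/8$.}
Put $\chi_a=1$ for $a\le q$ and $\chi_a=-1$ for $a>q$. The decoder subtracts from $\vy_T$ the minimizer $\bm h$ of the strictly convex function
\[
\sum_a\Bigl(\tfrac12|b_a|\hat h_a^2-\chi_a\hat r_a\hat h_a\Bigr)\qquad\text{subject to}\quad\|\bm h\|\le1/8.
\]
This takes $O(1)$ bits. We claim that the error drops by at least $1/64$.

There is a $\tau\ge0$ with $(|b_a|+\tau)\hat h_a=\chi_a\hat r_a$ for all $a$, and $\|\bm h\|=1/8$ if $\tau>0$. Put $\vw=\vz-\bm h$. By \eqref{eq:state},
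\[
\tau\hat h_a=\begin{cases}b_a\hat w_a-\hat\nu_a-\hat e_a,&a\le q,\\ |b_a|\hat w_a-2b_a^+\hat z_a+\hat\nu_a+\hat e_a,&a>q.\end{cases}
\]
Multiply by $\hat w_a$ and sum. For $a\le q$ use $b_a\hat w_a^2-2\hat\nu_a\hat w_a\ge-\hat\nu_a^2/b_a$. For $a>q$ use $|b_a|\hat w_a^2-2b_a^+\hat z_a\hat w_a\ge-b_a^+\hat z_a^2$. This gives
\begin{equation}
\label{eq:step}
\tau\,\bm h^\top\vw\ \ge\ \vn^\top\vw-\vn^\top\mG\vn-\sum_{a>q}b_a^+\hat z_a^2-\|\bm e\|\,\|\vw\|.
\end{equation}
Move 1 does not apply, so $z_i\ge1/2$ wherever $\nu_i>0$. Hence $\vn^\top\vw\ge3s/8$. Move 2 does not apply, so summation by parts gives $\sum_{a>q}b_a^+\hat z_a^2\le\sum_{a>q}b_a^+\le s/8$. Also $\|\vw\|\le2\sqrt n$, so $\|\bm e\|\,\|\vw\|\le\beta/64<s/8$.

The right side of \eqref{eq:step} is therefore positive. It follows that $\tau>0$ and $\bm h^\top\vw>0$. Thus $\|\vz\|^2=\|\vw+\bm h\|^2\ge\|\vw\|^2+1/64$, as claimed.

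\textbf{Move 4: $\vn^\top\mG\vn\ge s/8$.}
Here $q\ge1$. Put
\[
\mW=(b_q\mG)^{1/2},\qquad\vw=\frac{5s\,\mW\vn}{b_q\,\vn^\top\mG\vn}.
\]
The decoder knows $\mW$. We have $\|\mW\|=1$, $m:=\|\mW\|_F^2=\Psi^2/\Phi$ and $\|\vw\|^2\le200\Phi$.

Under the probability distribution $\vn/s$, the mean of $(\mW\vw)_i$ is $5$, which exceeds $1+\int_1^\infty\zeta^{-4/3}\,d\zeta=4$. So there is a $\zeta\ge1$ for which the set
\[
J=\{i:\nu_i>0,\ (\mW\vw)_i\ge\zeta\}
\]
has probability $\delta\ge\zeta^{-4/3}$. Since $J$ is nonempty, $1\le\|\vw/\zeta\|^2\le200\Phi\delta^{3/2}$. Therefore $J\in\mathcal F(\mW,c)$ for an integer $1\le c\le400\Phi\delta^{3/2}$.

The advice gives $c$, the position of $J$ in the list of Lemma \ref{lem:count}, and the signs of $\vx$ on the at most $c$ elements of $J$. The decoder adds $J$ to $S$, which multiplies $s$ by $1-\delta$. The number of bits used is
\begin{equation}
\label{eq:cost}
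O\bigl(c\log(2+m/c)\bigr)=O\bigl(c+c^{2/3}m^{1/3}\bigr)=O\bigl(\delta\Phi+\delta\Phi^{1/3}\Psi^{2/3}\bigr)=O\bigl(\delta(\Phi+\Psi)\bigr).
\end{equation}

\textbf{Precision.}
The eigenvalues of $\mB$ are at distance at least $2^{-\poly(L)}$ from each other and from zero. So the decoder can compute each update in Moves 2 and 3 in polynomial time, rounded to within $1/(1000n)$ in norm. The rounding at most halves the guaranteed drop in the error.

\textbf{The last step.}
Each move enlarges $S$ or lowers the error by a constant. So after $O(D)$ moves we have $s\le\beta/8$, and the advice says so. Let $\bm P$ be the orthogonal projection onto the span of the $\bm p_a$ with $a\le D$. Since $b_a\le-\beta$ for $a>D$, equation \eqref{eq:state} gives
\[
\Bigl\|\vz-\bm P\vz-\sum_{a>D}\frac{\hat r_a}{b_a}\bm p_a\Bigr\|\le\frac{s+\|\bm e\|}{\beta}<\frac17.
\]
The decoder subtracts an approximation of this sum from $\vy_T$ and obtains a $\vy'$ with $\|\vy'-\vx_T-\bm P\vz\|\le1/4$. Every $i\in T$ with $x_i\le0$ then lies in
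\[
\{i:y_i'\le1/2\}\ \cup\ \{i:(\bm P\vz)_i\ge1/4\}.
\]
The first set is known, and it has $O(D)$ elements because $\|\vy'-\one\|\le2\sqrt D+1/4$. The second belongs to $\mathcal F(\bm P,16D)$, so Lemma \ref{lem:count} names it with $O(D)$ bits. A further $O(D)$ bits give the signs on both sets. All remaining coordinates outside $S$ are positive, so the pattern is recovered.

\textbf{Length of the advice.}
Moves 1--3 use $O(D)$ bits in total, since their cost is proportional to the growth of $S$ or the drop in the error. It remains to pay for the values of $q$ and for Move 4.

Let $S_0\subsetneq\dots\subsetneq S_{U-1}$ be the successive values of $S$ for which $s>0$. Append $S_U=\{i:x_i<3/4\}$, for which $s=0$. Index all quantities by $u$ accordingly, and put
\[
t_u=q_u+2|S_u|\le33D,\qquad t_{-1}=0.
\]
Compare a state $u$ with a later state $u'$, marking the latter by primes. Let $p=|S'|-|S|\ge1$. The matrix $\mB'$ arises from $\mB$ by deleting at most $p$ indices, so interlacing gives $b_{a+p}^+\le(b_a')^+$. If $q\ge1$, then
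\[
\sum_{a>q'+p}b_a^+\le\frac{s'}8\le\frac s8<\sum_{a\ge q}b_a^+.
\]
Hence $q'+p\ge q$, which also holds if $q=0$. So $t'-t\ge q'+p-q+1\ge1$. The $t_u$ are thus increasing, and their increments in unary specify all the $q_u$ with $O(D)$ bits.

For $q\ge1$, the same display gives $(s-s')/8\le(q'+p-q+1)b_q$. In all cases, therefore,
\begin{equation}
\label{eq:Phi}
\Phi\,(1-s'/s)\le8(t'-t).
\end{equation}
Next, $1/b_a'\le1/b_{a+p}$ for $a\le q-p$. There are at most $t'-t$ other terms in $\tr\mG'$, each at most $\Phi'/s'$. Hence $\tr\mG'\le\tr\mG+(t'-t)\Phi'/s'$ when $s'>0$. Also $\tr\mG_0\le t_0\Phi_0/s_0$. By induction, for $u<U$,
\begin{equation}
\label{eq:Psi}
\Psi_u^2\le\sum_{j\le u}\frac{s_u}{s_j}\,(t_j-t_{j-1})\,\Phi_j.
\end{equation}

Now group the states by the size of $s$. For $\ell\in\mathbb{Z}$, put
\[
I_\ell=\{u:2^{-\ell-1}<s_u\le2^{-\ell}\},\qquad K_\ell=\sum_{u\in I_\ell\cup I_{\ell+1}}(t_{u+1}-t_{u-1}).
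\]
Then $\sum_\ell K_\ell\le4t_U=O(D)$. Let $u\in I_\ell$, and let $u'$ be the first state with $s_{u'}\le s_u/2$. The states $u,\dots,u'-1$ lie in $I_\ell\cup I_{\ell+1}$, so \eqref{eq:Phi} gives $\Phi_u\le16K_\ell$. Substituting into \eqref{eq:Psi} gives $\Psi_u^2\le32\sum_{j\le\ell}2^{j-\ell}K_j^2$, and so
\[
\Psi_u\le6\sum_{j\le\ell}2^{(j-\ell)/2}K_j.
\]
Put $\delta_u=1-s_{u+1}/s_u$. Then $\sum_{u\in I_\ell}\delta_u\le2^{\ell+1}\sum_{u\in I_\ell}(s_u-s_{u+1})\le2$. Move 4 is made at most once in each state $u$, with $\delta=\delta_u$. By \eqref{eq:cost}, its total cost is at most a constant times
\[
\sum_{u<U}\delta_u(\Phi_u+\Psi_u)\le2\sum_\ell\Bigl(16K_\ell+6\sum_{j\le\ell}2^{(j-\ell)/2}K_j\Bigr)=O(D).
\]
The advice therefore has $O(D)$ bits. The same estimate shows that every list built by the decoder has $2^{O(D)}$ members, which bounds its running time.
\end{proof}

We can now prove the upper bound.

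\begin{theorem}
\label{thm:alg}
For every symmetric $\mA$ and every $1<k<n$, the problems ($L_1$-$L_2$-QM) and ($L_1$-$L_2$-QM-Ineq) can be solved deterministically in time $2^{O(n-k)}\poly(L)$.
\end{theorem}

\begin{proof}
\textbf{Preprocessing.}
Take a prime $Q>n$ and an integer $N\ge(n+1)/\epsilon$ such that all entries of $N\mA$ are integer multiples of $Q$. Replace $\mA$ by $N\mA+\operatorname{diag}(1,\dots,n)$. Modulo $Q$, the determinant of the vectors $\mA_T^j\vs_T$ is now a nonzero Vandermonde determinant, up to sign. So $\mA$ is generic. Feasible points have norm less than $1$, so it suffices to solve the new problems with additive error $1$.

If a leading eigenvector $\vu_1$ is admissible, then $R\vu_1$ solves the equality problem, and $R\vu_1$ or $\bm0$ solves the inequality problem. Assume otherwise, and change signs of coordinates so that $\vu_1\ge\bm0$. Put $D=\lceil55d\rceil+3$.

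If $D\ge n$, let $\mathcal L(v)$ consist of all nonzero patterns, of which there are $2^{O(D)}$, and put $v_0=A_{11}$. If $D<n$, then $k\ge32d$. In that case let $\mathcal L(v)$ be the list of Lemma \ref{lem:signs}, and take $v_0$ from Lemma \ref{lem:local}. In both cases we know an admissible vector with $\rho=v_0$.

\textbf{The equality problem.}
Let $v\in\mathbb{Z}+\frac12$ with $v_0\le v<\gamma_1$. Let $\vx$ be a minimizer as in Lemma \ref{lem:kkt}, chosen with $\vu_1^\top\vx\ge0$. We claim that its pattern is in $\mathcal L(v)$. This is clear if $D\ge n$. If $D<n$, Lemma \ref{lem:local} gives $\|\vx-\one\|^2\le52d$. So $\vx$ has at most $52d$ zeros and at least two nonzero entries. By Lemma \ref{lem:kkt} it satisfies \eqref{eq:kkt} with $\mu\ge\gamma_D$, and Lemma \ref{lem:signs} applies.

Consequently, an admissible vector with $\rho\ge v$ exists if and only if there is one among the candidates for $(\vs,v)$ with $\vs\in\mathcal L(v)$. Bisection over $v$ takes $\poly(L)$ such tests. Together with the known vector of value $v_0$, it yields an admissible vector whose $\rho$ is within $1$ of the maximum. Scale this vector to length $R$.

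\textbf{The inequality problem.}
If $\gamma_1\le0$, return $\bm0$. Otherwise the optimal value is
\[
f^*=\max_{\vx\ne\bm0}\frac{\vx^\top\mA\vx}{\max\{\|\vx\|_1^2,\,k\|\vx\|^2\}}\ \ge\ \max\{\gamma_1/n,\ v_0/k\}>0.
\]
If an admissible vector attains it, the solution of the equality problem suffices.

If not, take a normalized maximizer $\vx$ with $\vu_1^\top\vx\ge0$, pattern $\vs$ and support $T$. It is a local maximizer of $\vx^\top\mA\vx-f^*\|\vx\|_1^2$. The first-order condition is $\mA\vx=\rho(\vx)\vxi$ with $\vxi\in\partial\|\vx\|_1$. The second-order condition makes $\mA_T$ negative semidefinite on $\vs_T^\perp$. So $\mA$ has at most $n-|T|+1$ positive eigenvalues. Moreover, $\rho(\vx)>kf^*\ge\max\{k\gamma_1/n,v_0\}$.

Choose a rational $v\in[k\gamma_1/n,\gamma_1]$ of polynomial bit length. The vector $\vx'=v\vx/\rho(\vx)$ satisfies \eqref{eq:kkt} with $\mu=0$, so it is a multiple of $\bm c_{\vs}(0)$. If $D<n$, then $|v/\rho(\vx)-1|\le d/k$ and Lemma \ref{lem:local} give
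\[
\|\vx'-\one\|\le\sqrt{52d}+d\sqrt n/k\le\sqrt{55d}.
\]
Then $n-|T|+1<D$, so $\gamma_D\le0$ and Lemma \ref{lem:signs} applies. In both cases $\vs\in\mathcal L(v)$. We scale $\bm c_{\vs}(0)$ to the boundary of the feasible region for every $\vs\in\mathcal L(v)$, add the solution of the equality problem, and return the best of these points.
\end{proof}

The lower bound separates the clique size from the radius. We add about $k$ auxiliary variables, which supply the required $L_2$ norm, and place the graph on the remaining ones. The objective combines the use of Lemma \ref{lem:MS} in \cite{LX} with its copositive form in \cite{dKP}.

\begin{theorem}
\label{thm:hard}
Let $1<k<n$, let $H$ be a graph with at most $n-k$ vertices, and let $2\le\ell\le n$ be an integer. In polynomial time one can construct a positive definite, entrywise nonnegative matrix $\mA\in\mathbb{Q}^{n\times n}$ with the following property. For both ($L_1$-$L_2$-QM) and ($L_1$-$L_2$-QM-Ineq), the optimal value exceeds $1+(n+1)R^2$ if and only if $\omega(H)\ge\ell$. In that case the excess is at least $\min\{1,k-1\}^2/(4n^4)$.

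In particular, both problems are strongly NP-hard for every fixed $k>1$.
\end{theorem}

\begin{proof}
Put $p=\max\{1,\lfloor k\rfloor-1\}$, so that $\min\{1,k-1\}\le k-p<2$. Add isolated vertices until $H$ has $n-p$ vertices, and let $\bm C$ be the adjacency matrix of its complement. Write $\vx=(\vz,\vy)\in\mathbb{R}^p\times\mathbb{R}^{n-p}$, and define $\mA$ by
\[
\vx^\top\mA\vx=n\|\vx\|^2+(\one^\top\vx)^2+\frac{(\one^\top\vz)^2}{p}+\frac{(\one^\top\vy)^2}{\ell-1}-\vy^\top\bm C\vy.
\]
The entries of $\mA$ are nonnegative, with polynomially bounded numerators and denominators. It is positive definite because $\|\bm C\|<n$.

\textbf{Sufficiency:}
Suppose that $H$ has a clique of size $\ell$. The function $g(\tau)=(1-\tau)^2/p+\tau^2/\ell$ satisfies
\[
g(0)=\frac1p>R^2>\frac1{p+\ell}=g\Bigl(\frac{\ell}{p+\ell}\Bigr).
\]
So $g(\tau)=R^2$ for some $\tau\in(0,1)$. From $1-2\tau\le p/k$ we get $\tau\ge(k-p)/(2k)$. Set every $z_i$ to $(1-\tau)/p$. Set $y_i=\tau/\ell$ on the clique and $y_i=0$ elsewhere. Then $\|\vx\|_1=1$, $\|\vx\|=R$, and
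\[
\vx^\top\mA\vx=1+(n+1)R^2+\frac{\tau^2}{\ell(\ell-1)},
\]
which gives the stated excess.

\textbf{Necessity:}
Suppose that $\omega(H)\le\ell-1$. As $\mA$ is nonnegative, it is enough to consider $\vx\ge\bm0$. The Cauchy--Schwarz inequality and Lemma \ref{lem:MS} give
\[
\frac{(\one^\top\vz)^2}{p}\le\|\vz\|^2,\qquad\frac{(\one^\top\vy)^2}{\ell-1}-\vy^\top\bm C\vy\le\|\vy\|^2.
\]
Thus $\vx^\top\mA\vx\le\|\vx\|_1^2+(n+1)\|\vx\|^2\le1+(n+1)R^2$ on both feasible regions.
\end{proof}

Together, the two theorems give the complexity when the radius is prescribed in each dimension.

\begin{corollary}
\label{cor:threshold}
Let $k_n\in(1,n)$ be rational and computable in time $\poly(n)$, and put $d_n=n-k_n$. Restrict either continuous problem to $R=1/\sqrt{k_n}$ in dimension $n$.
\begin{enumerate}
\item[(a)] If $d_n=O(\log n)$, the problem is solvable in polynomial time.
\item[(b)] If $d_n/\log n\to\infty$ and ETH holds, it is not. If also $d_{n+1}=O(d_n)$, it cannot be solved in time $2^{o(d_n)}\poly(L)$.
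\item[(c)] If $d_n\ge n^{\Omega(1)}$, it is NP-hard.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{thm:alg}. Given a graph on $m$ vertices, apply Theorem \ref{thm:hard} with the least $n$ such that $d_n\ge m$. In case (c), $n=\poly(m)$. In case (b), $d_{n-1}<m$ gives $n=2^{o(m)}$, and the additional assumption gives $d_n=O(m)$. Either algorithm in (b) would thus decide the clique problem in time $2^{o(m)}$.
\end{proof}

Theorem \ref{thm:alg} has no counterpart for the cardinality constraint.

\begin{proposition}
\label{prop:spca}
Assume ETH. On positive definite matrices, (SPCA) cannot be solved in time $f(d)L^{o(d)}$ for any computable $f$. It cannot be solved in polynomial time for $d=\lceil\log_2n\rceil$.
\end{proposition}

\begin{proof}
Let $H$ have $n$ vertices and $m$ edges. Let $\mW$ be its adjacency matrix minus twice its diagonal degree matrix, so $\|\mW\|\le3n$. Put $\mA=9n^2\one\one^\top+\mW+4n\mI$, which is positive definite.

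Let $|T|=k$, and let $e$ be the number of edges inside the complement of $T$. Then $\one^\top\mW_T\one=2(e-m)$. If a unit vector in $\mathbb{R}^T$ makes an angle $\alpha$ with $\one$, its value under $\mW_T$ is at most $2(e-m)/k+6n\sin\alpha$. Since $6n\sin\alpha-9n^2k\sin^2\alpha\le1/k$,
\[
0\le\lambda_{\max}(\mA_T)-\bigl(9n^2k+4n+2(e-m)/k\bigr)\le1/k.
\]
Solving (SPCA) to accuracy $1/(3k)$ therefore finds the largest possible $e$, and so decides whether $H$ has a clique of size $d$. Under ETH this is impossible in time $f(d)n^{o(d)}$ \cite{CHKX}.

By adding vertices adjacent to all others, the clique problem for any size $\ell\le\log_2n$ reduces to the case $d=\lceil\log_2n\rceil$. A polynomial algorithm for that case would thus find $\ell$-cliques in time $f(\ell)n^{O(1)}$, again contradicting \cite{CHKX}.
\end{proof}

Finally, consider the box-constrained trust region subproblem
\[
(\text{Box-TRS})\ \max_{\vz\in\mathbb{R}^m}\ \vz^\top\bm Q\vz+\bm b^\top\vz\quad\text{s.t.}\quad\|\vz\|_\infty\le1,\;\;\|\vz\|_2\le r,
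\]
with $\bm Q$, $\bm b$ and $r^2>0$ rational. For $r^2\le m$, at least $\binom{m}{\lfloor r^2\rfloor}$ faces of the box meet the ball, so face enumeration \cite{HS,BM} has a polynomial degree that grows with $r$. Theorem \ref{thm:alg} removes this dependence.

\begin{corollary}
\label{cor:box}
The problem (Box-TRS) can be solved in time $2^{O(r^2)}\poly(L)$. Under ETH it cannot be solved in time $2^{o(r^2)}\poly(L)$.
\end{corollary}

\begin{proof}
Append $\lfloor r^2\rfloor+1$ variables that do not occur in the objective. Then $m>r^2$, and the optimal value $f^*$ is attained with $\|\vz\|=r$. Put $n=2m$ and $k=2m^2/(m+r^2)$, so $1<k<n$ and $d<2r^2$. Write $\vx=(\bm t+\vz,\bm t-\vz)/(2m)$. By the identity $|t+z|+|t-z|=2\max\{|t|,|z|\}$, used similarly in \cite{Bh}, the constraints of ($L_1$-$L_2$-QM) become
\[
\sum_i\max\{|t_i|,|z_i|\}\le m,\qquad\|\bm t\|^2+\|\vz\|^2=m+r^2.
\]
Let $\bar t\in[-1,1]$ be the mean of the $t_i$. For a large $N$, maximize the quadratic form
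\[
\vz^\top\bm Q\vz+\bar t\,\bm b^\top\vz+N\bigl(\bar t^{\,2}-\|\bm t-\bar t\one\|^2\bigr)
\]
to accuracy $\epsilon/2$, and choose the overall sign so that $\bar t\ge0$. Taking $\bm t=\one$ shows that the optimum is at least $N+f^*$. So the first two terms of the computed point sum to at least $f^*-\epsilon/2$.

These two terms are bounded independently of $N$. Hence, for any prescribed $\eta=2^{-\poly(L)}$, a suitable $N=2^{\poly(L)}$ forces $\|\bm t-\one\|_1\le\eta$. The constraints then give $\|\vz\|_\infty\le1+\eta$ and $\|\vz\|^2\le r^2+2\eta$. For small enough $\eta$, replacing $\bar t$ by $1$ and shrinking $\vz$ to feasibility loses at most $\epsilon/2$.

For the lower bound, take a graph on $m$ vertices and $r^2=m$, so that the ball is redundant. With $\vu=(\one+\vz)/2$, the maximum of $\sum_iu_i-\frac12\vu^\top\bm C\vu$ over the box is the clique number, where $\bm C$ is as in Lemma \ref{lem:MS}.
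\end{proof}

\end{document}
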